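# Acceleration under Floating-Point Rounding for Smooth Convex Optimization and Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients in large-scale learning are routinely delivered in short floating-point formats. Whether Nesterov's $1/N^2$ rate survives this rounding has remained open: existing lower bounds replace rounding by an adversary that may rotate the whole gradient, which no rounding rule can do. We answer the question for floating-point rounding itself. For smooth convex functions the answer is negative. Under any deterministic rounding rule with $b$ mantissa bits, including round-to-nearest, every randomized method with $N$ gradient queries has worst-case error $\Omega(N^{-2+\delta})$, where $\delta=2^{-O(b)}>0$. Since stochastic rounding permits the rate $O(N^{-2})$, the two rounding modes have polynomially different oracle complexities. For quadratic functions the answer is positive up to logarithms. We give a method with dimension-free error $\widetilde O(N^{-2})$ that tolerates adversarial coordinate-wise relative errors of any fixed size below one. Thus quadratics, which are worst-case instances for exact gradients, are polynomially easier than general convex functions once gradients are rounded.

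## 1 Introduction

Low-precision arithmetic and momentum are two of the main tools for reducing the cost of training. The first makes each gradient cheaper to store and transmit. The second reduces the number of gradients needed: on smooth convex functions it improves the error after $N$ steps from $O(1/N)$ to the optimal $O(1/N^2)$ (Nesterov, 1983). The two interact in a delicate way. Momentum sums many gradients that largely cancel, while their rounding errors need not cancel.

Theoretical work on this interaction mostly uses the *norm-wise* model of Polyak (1987), where the oracle returns any $g$ with $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$. Motivated by the IEEE 754 standard, Vasin et al. (2025) asked how oracle complexity trades off against such errors. The available upper bounds retain full acceleration only when $\alpha$ is polynomially small (Kornilov et al., 2023; Vasin et al., 2025; Tyurin et al., 2026). Recently, Vasin and Gasnikov (2026) proved, with a quadratic instance, that any fixed $\alpha>0$ rules out a uniform $O(1/N^2)$ guarantee in this model. However, rounding is much more restricted than a norm-wise adversary. It is a fixed and known map, it acts on each coordinate separately, and it preserves every sign. Their result therefore leaves the motivating question open: *can any method attain the accelerated rate from gradients rounded to a fixed number of mantissa bits?*

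**Our setting.** We consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer $x^*$ satisfies $\|x^*\|\le R$. A method accesses $f$ only through
$$x\ \longmapsto\ \mathcal Q(\nabla f(x)),\tag{rounded gradient}$$
where $\mathcal Q$ rounds each coordinate to a floating-point number. All other computation is exact. We study the error $f(\hat x)-f^*$ of the output $\hat x$ after $N$ queries, uniformly over the dimension.

**Our contributions.**

- We prove that deterministic rounding with any fixed mantissa length changes the exponent of the optimal rate for smooth convex functions (see Theorem 4.1). The bound covers all randomized methods, with no span assumption and no restriction on the query points. To our knowledge, it is the first such bound for an actual rounding rule.
- We prove that no polynomial loss occurs on quadratics, even when an adversary rescales every coordinate of every answer by a factor in $[1-\alpha,1+\alpha]$, for any fixed $\alpha<1$ (see Theorem 4.2). For least squares with condition number $\kappa$, this gives complexity $\widetilde O(\sqrt\kappa\log(1/\varepsilon))$ (see Corollary 4.2).
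- We deduce polynomial separations between deterministic and stochastic rounding, and between convex and quadratic objectives (see Corollary 4.1).

**Notations.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $f^*=f(x^*)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim a'$ means $a\le Ca'$. The Bregman divergence of a differentiable, not necessarily convex, function $H$ is $D_H(z,z')=H(z)-H(z')-\langle\nabla H(z'),z-z'\rangle$.

## 2 Related Works

**Gradient methods with relative error.** For strongly convex functions, accelerated rates under norm-wise error were established for $\alpha\lesssim\kappa^{-3/4}$ by Gannot (2022), and for $\alpha\lesssim\kappa^{-1/2}$ by Kornilov et al. (2023) and Vasin et al. (2025). For convex functions, Vernimmen and Glineur (2025) analyzed gradient descent. Tyurin et al. (2026) report the complexity $O(1+\sqrt{\mathsf K/(1-\alpha)}+\alpha^2\mathsf K/(1-\alpha))$ with $\mathsf K=LR^2/\varepsilon$, which is linear in $\mathsf K$ at fixed precision. The closest lower bound is that of Vasin and Gasnikov (2026). The coordinate-wise error model appears in Hallak and Levy (2024), who study constrained problems.

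**Unbiased noise and dithering.** Acceleration is known to survive unbiased noise whose size is proportional to the gradient (Vaswani et al., 2019; Gupta et al., 2024). Adding a random dither before a quantizer is a classical way to remove its bias (Schuchman, 1964). In our setting the method cannot touch the quantizer's input, so any dither must pass through an unknown Hessian. Our algorithm also uses linear coupling (Allen-Zhu and Orecchia, 2017) and the dyadic lifetimes of Hazan and Seshadhri (2009).

**Techniques for lower bounds.** Our instance starts from a smoothed maximum of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Random embeddings are a standard way to handle randomized methods (Woodworth and Srebro, 2016). We use a random permutation, because rounding is not rotation invariant. Prescribing gradients through a convex envelope follows an idea from convex extension theory (Azagra et al., 2018). We also need an anti-concentration bound for controlled martingales, a topic studied by Gurel-Gurevich et al. (2014) and Armstrong and Zeitouni (2016). We prove the versions of these tools that we use.

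## 3 Preliminary

### 3.1 Rounding operations

For an integer $b\ge1$, the floating-point numbers with $b$ mantissa bits and unlimited exponent range are
$$\mathbb F_b=\{0\}\cup\{\pm2^e(1+j2^{-b}):e\in\mathbb Z,\ j=0,\dots,2^b-1\}.$$
The set $\mathbb T=\mathbb F_{b+1}$ consists of these numbers and the midpoints between them. We call its points *thresholds*, and we call the connected components of $\mathbb R\setminus\mathbb T$ *cells*.

**Definition 3.1.** A $b$-bit rounding fixes each point of $\mathbb F_b$ and sends every other real number to one of its two neighbors in $\mathbb F_b$. We distinguish two types.

- **Deterministic rounding.** The rounding is a fixed map $\mathcal Q$ that is constant on each cell.
- **Stochastic rounding.** The neighbor is chosen with fresh randomness so that $\mathbb E[\mathcal Q(s)]=s$.

The first type includes round-to-nearest with any tie rule, truncation, and rounding up or down. Both types are special cases of the following oracle, with $\alpha=2^{-b}$.

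**Definition 3.2.** For $\alpha\in[0,1)$, an *$\alpha$-coordinate-wise oracle* answers a query $x$ with a vector $g$ satisfying $|g_i-\partial_if(x)|\le\alpha|\partial_if(x)|$ for all $i$. The answer may depend on the whole past, including the random choices made so far.

### 3.2 Algorithm model

Let $\mathcal C_d(L,R)$ be the class of convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$. An *$N$-query method* chooses each query, and its output, as a measurable function of a random seed and the earlier answers. It knows $d$, $L$, $R$ and the rounding rule (or $\alpha$). It receives no function values and never sees an unrounded gradient.

## 4 Main Theoretical Results

Section 4.1 gives the two main bounds. Section 4.2 compares them with the standard accelerated rate, and Section 4.3 treats least squares.

### 4.1 Optimization Error Bounds

**Theorem 4.1 (General convex functions).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal Q$ be a deterministic $b$-bit rounding, let $N\ge2^{Cb}$, and let $L,R>0$. Then there is a dimension $d$ such that, for every $N$-query method, some $f\in\mathcal C_d(L,R)$ satisfies*
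$$f(\hat x)-f^*\ \ge\ c\,\frac{LR^2}{N^{2-\delta_b}},\qquad\delta_b=2^{-Cb},$$
*with probability at least $9/10$.*

The classical hard instance is a chain of about $N$ affine pieces, revealed one per query, whose common descent direction has slope of order $N^{-1/2}$. We attach an additional direction to each long dyadic window of pieces. Rounding hides this direction until the method has passed through the window. Each level of windows multiplies the squared slope by a constant larger than one, and there are $\Theta(\log N)$ levels.

The difficulty is that a method can steer a gradient coordinate onto a threshold, where an arbitrarily small hidden component changes the answer. We therefore make each coordinate of the gradient a martingale whose hidden increments shrink to zero near thresholds. The proof shows that these increments keep half their size on average, and that such vectors can be the gradients of one smooth convex function.

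On quadratics, steering coordinates onto the threshold zero is exactly what removes the bias. Let $u=\nabla f(x)$ and $h=\nabla f(o)$. Since $\nabla f$ is affine,
$$u\pm\tau h=(1\pm\tau)\,\nabla f\Big(\frac{x\pm\tau o}{1\pm\tau}\Big)\qquad(\tau>0,\ \tau\ne1).$$
Two queries thus reveal the signs of all coordinates of $u\pm\tau h$. Given $\Theta=2^q$, let $J_0=(0,1/\Theta]$ and $J_k=(2^{k-1}/\Theta,2^k/\Theta]$ for $1\le k\le2q$. Draw $\tau_k$ uniformly from $J_k$ and set
$$\mathrm{Ratio}(x,o)=\sum_{k=0}^{2q}\frac{|J_k|}{2}\big[\operatorname{sign}(u+\tau_kh)+\operatorname{sign}(u-\tau_kh)\big].\tag{1}$$
Coordinate $i$ of (1) is an unbiased estimate of $u_i/|h_i|$ whenever this ratio lies in $[-\Theta,\Theta]$. We call $o$ an *anchor*. One anchor need not suit all coordinates, so the method keeps logarithmically many.

**Algorithm 1.** The input is the number of steps $T\ge2$. Let $a_t=(1-\alpha)t/(48L)$ and $A_t=\sum_{s\le t}a_s$. Let $\Theta$ be the least power of two that is at least $8T^4/(1-\alpha)^2$. Set $y_0=z_1=0$. For $t=1,\dots,T$:

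1. Query $x_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$, receive $g_t$, and set $y_t=x_t-g_t/(2L)$.
2. Draw fresh independent $\lambda_1,\dots,\lambda_t$ uniformly from $[0,1]$. Create anchor $t$ at $o_t=\sum_s\lambda_sx_s/\sum_s\lambda_s$, query it, and store the answer $\hat h_t$. This anchor *expires* at step $t+\mathrm{low}(t)$, where $\mathrm{low}(t)$ is the largest power of two dividing $t$.
3. Coordinate $i$ *restarts* if $t=1$, if its current anchor $s$ expires at step $t$, or if it *overflows*, meaning $|g_{t,i}|>\frac{1-\alpha}{2}\Theta|\hat h_{s,i}|$. On a restart, set $z_{t+1,i}=0$ and assign anchor $t$ to coordinate $i$.
4. For each anchor $s$ held by a non-restarting coordinate, compute $\zeta=\mathrm{Ratio}(x_t,o_s)$. For all non-restarting coordinates $i$ with this anchor, set $z_{t+1,i}=z_{t,i}-a_t|\hat h_{s,i}|\zeta_i$.

The output is $y_T$.

**Theorem 4.2 (Quadratic functions).** *Let $f\in\mathcal C_d(L,R)$ be quadratic. With any $\alpha$-coordinate-wise oracle, Algorithm 1 makes $O\big(T\log T\,\log\frac{T}{1-\alpha}\big)$ queries and satisfies*
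$$\mathbb E[f(y_T)]-f^*\ \lesssim\ \frac{LR^2\log T}{(1-\alpha)^2\,T^2}.$$
*In particular, for fixed $\alpha<1$, the expected error after $N$ queries is $O(LR^2N^{-2}\log^5N)$ in every dimension.*

The oracle still distorts each stored value $\hat h_{s,i}$. However, this distortion stays constant while the anchor is in use, so it only rescales the step size of one coordinate. The theorem also shows that the instance in Theorem 4.1 cannot be quadratic.

### 4.2 Comparisons with the Standard Accelerated Rate

Write $\mathsf K=LR^2/\varepsilon$. With exact gradients, the deterministic complexity of reaching error $\varepsilon$ is $\Theta(\sqrt{\mathsf K})$ for both convex and quadratic functions (Nesterov, 1983; Nemirovski, 1992). The next corollary gives the picture under rounding. Its last row is the known effect of unbiased multiplicative noise (Vaswani et al., 2019), included for comparison.

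**Corollary 4.1.** *Fix $b\ge1$. As $\mathsf K\to\infty$, the number of queries needed to reach expected error $\varepsilon$ in all dimensions is as follows.*

| Oracle | Quadratic functions | Smooth convex functions |
|---|---|---|
| Deterministic rounding | $O(\sqrt{\mathsf K}\log^{5/2}\mathsf K)$ | $\Omega(\mathsf K^{1/2+\delta_b/4})$ |
| Stochastic rounding | $O(\sqrt{\mathsf K})$ | $O(\sqrt{\mathsf K})$ |

*Moreover, if $b$ may depend on $N$, attaining expected error $O(LR^2/N^2)$ on smooth convex functions with deterministic rounding requires $b=\Omega(\log\log N)$.*

At high accuracy, stochastic rounding with one mantissa bit is therefore better in the worst case than round-to-nearest with any fixed number of bits. Randomness inside the method can replace randomness inside the rounding for quadratics, but not in general.

### 4.3 Case Study on Least Squares

Consider $f(x)=\frac12\|\mathbf Xx-\mathbf y\|^2$ with $\mu\mathbf I\preceq\mathbf X^\top\mathbf X\preceq L\mathbf I$ and $\kappa=L/\mu\ge2$.

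**Corollary 4.2.** *Fix $\alpha<1$ and let $\varepsilon\le1/2$. With any $\alpha$-coordinate-wise oracle, repeated runs of Algorithm 1 find $\hat x$ with $\mathbb E[f(\hat x)]-f^*\le\varepsilon(f(0)-f^*)$ using*
$$O\big(\sqrt\kappa\,\log^{5/2}\kappa\,\log(1/\varepsilon)\big)$$
*queries.*

The condition $\alpha\lesssim\kappa^{-1/2}$ of Kornilov et al. (2023) and Vasin et al. (2025) corresponds to about $\frac12\log_2\kappa$ mantissa bits. For least squares, one bit suffices, at the price of a polylogarithmic factor in the number of queries.

## 5 Conclusion and Limitations

We determined whether the accelerated rate survives floating-point rounding of gradients. Deterministic rounding with a fixed mantissa causes a polynomial loss on smooth convex functions, for every method. On quadratics it causes at most a polylogarithmic loss.

The lower bound concerns dimension-free guarantees. Its instance has very large dimension and $\delta_b$ is very small, so it does not predict a measurable slowdown at practical sizes. Both theorems assume that only the gradient is rounded.

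**Future work.** We do not determine the optimal exponent for general convex functions as a function of $b$. It is also open whether the logarithms in Theorem 4.2 can be removed, and whether Theorem 4.1 extends to strongly convex functions or to oracles that also return function values.

# Appendix

Section A analyzes Algorithm 1. Section B builds the hard function: Section B.2 constructs its set of gradients, Section B.3 constructs a convex potential on that set, and Section B.4 collects the resulting properties. Section C proves the statements of Section 4. Theorem 4.2 depends on Lemmas A.1–A.3, and Theorem 4.1 depends on Lemmas B.1–B.5. Sections A and B use independent notation.

## A Analysis of Algorithm 1

Write $u_t=\nabla f(x_t)$ and $h_s=\nabla f(o_s)$.

**Lemma A.1 (Linear coupling).** *Let $f\in\mathcal C_d(L,R)$, and run step 1 of Algorithm 1 with arbitrary points $z_t$. Then*
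$$A_T\,(f(y_T)-f^*)\le\sum_ta_t\langle u_t,z_t-x^*\rangle-6\sum_ta_t^2\|u_t\|^2 .$$

*Proof.* Write $g_{t,i}=S_iu_{t,i}$ with $S_i\in[1-\alpha,2]$. Smoothness gives
$$f(y_t)\le f(x_t)-\sum_i\Big(\frac{S_i}{2L}-\frac{S_i^2}{8L}\Big)u_{t,i}^2\le f(x_t)-\frac{1-\alpha}{4L}\|u_t\|^2 .$$
Convexity and the definition of $x_t$ give
$$A_tf(x_t)\le A_{t-1}f(y_{t-1})+a_tf^*+a_t\langle u_t,z_t-x^*\rangle .$$
Since $A_t\ge ta_t/2$, we have $A_t(1-\alpha)/(4L)\ge6a_t^2$. Summing over $t$ completes the proof. ∎

**Lemma A.2 (Unbiased ratios).** *If $|u_i|\le\Theta|h_i|$, the vector $\zeta$ in (1) satisfies $\mathbb E[|h_i|\zeta_i]=u_i$ and, almost surely, $|h_i\zeta_i|\le\max\{2|u_i|,|h_i|/\Theta\}$.*

*Proof.* The case $h_i=0$ is trivial. Otherwise let $\varrho=|u_i/h_i|\le\Theta$. Almost surely,
$$\zeta_i=\operatorname{sign}(u_i)\sum_k|J_k|\,\mathbf 1\{\tau_k<\varrho\}.$$
The sum has mean $\sum_k|J_k\cap(0,\varrho)|=\varrho$. The intervals that meet $(0,\varrho)$ have total length at most $\max\{2\varrho,1/\Theta\}$. ∎

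**Lemma A.3 (Regret bound).** *For quadratic $f$,*
$$\mathbb E\sum_ta_t\langle u_t,z_t-x^*\rangle\le\frac{C\log T}{1-\alpha}\|x^*\|^2+6\,\mathbb E\sum_ta_t^2\|u_t\|^2 .$$

*Proof.* **Step 1: unbiased surrogates.** Put $\tilde u_{t,i}=u_{t,i}$ if coordinate $i$ restarts at step $t$. Otherwise put $\tilde u_{t,i}=|h_{s,i}|\zeta_i$, where $s$ is its anchor. In the second case there is no overflow, so
$$|u_{t,i}|\le\frac{|g_{t,i}|}{1-\alpha}\le\frac{\Theta|\hat h_{s,i}|}2\le\Theta|h_{s,i}|.$$
The point $z_t$ and the restart decisions are fixed before the $\tau_k$ are drawn. By Lemma A.2, replacing $u_t$ by $\tilde u_t$ does not change the left side of the claim.

Fix a coordinate and drop the index $i$. Let $m_t=\max_{s\le t}|u_s|$. Since $h_s$ is a convex combination of $u_1,\dots,u_s$, we have $|h_s|\le m_s$. Lemma A.2 then gives
$$|\tilde u_t|\le2m_t,\qquad\sum_ta_t^2\tilde u_t^2\le4\sum_ta_t^2u_t^2+\frac{Ta_T^2m_T^2}{\Theta^2}\le5\sum_ta_t^2u_t^2,\tag{2}$$
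where we used $a_T\le Ta_t$ and $\Theta^2\ge T^3$.

**Step 2: one epoch.** Cut $[T]$ into epochs, each ending at a restart or at $T$. In an epoch $E$ with anchor $s$,
$$z_t=-S\sum_{t'\in E,\,t'<t}a_{t'}\tilde u_{t'},\qquad S=|\hat h_s|/|h_s|\in[1-\alpha,2].$$
Here we take $S=1$ if $h_s=0$ or $E=\{1\}$. With $\theta_E=\sum_{t\in E}a_t\tilde u_t$,
$$\sum_{t\in E}a_t\tilde u_t(z_t-x^*)=\frac S2\sum_{t\in E}a_t^2\tilde u_t^2-\frac S2\theta_E^2-\theta_Ex^*\le\sum_{t\in E}a_t^2\tilde u_t^2+\mathrm{cost}(E),$$
where
$$\mathrm{cost}(E)=\min\Big\{\frac{(x^*)^2}{2(1-\alpha)},\ |\theta_Ex^*|\Big\}.$$

**Step 3: summing the costs.** Let $\mathcal E$ be the event that $|h_s|\ge m_s/T^3$ for all $s$. When anchor $s$ is created, condition on all its weights except the one multiplying a largest $|u_{s'}|$. This shows that $|\sum_{s'}\lambda_{s'}u_{s'}|<m_s/T^2$ has probability at most $2/T^2$. As the weights sum to at most $T$, we get $\mathbb P(\mathcal E^c)\le2/T$. There are at most $T$ epochs, so $\mathcal E^c$ contributes at most $(x^*)^2/(1-\alpha)$ to the expected total cost.

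Now assume $\mathcal E$. Each expiry at least doubles $\mathrm{low}(\cdot)$ of the anchor. Hence at most $\log_2T+2$ epochs follow the last overflow, and the same bound holds for the total number of epochs if there is no overflow.

Suppose the last overflow occurs at step $t^*$ with anchor $s$. Then
$$|u_{t^*}|\ge\frac{|g_{t^*}|}2\ge\frac{(1-\alpha)^2\Theta}{4}\,|h_s|\ge2Tm_s .$$
All epochs before the one containing $t^*$ lie in $[s]$. By (2), their total cost is at most
$$2Tm_s\,a_{t^*}|x^*|\le a_{t^*}|u_{t^*}x^*|\le(x^*)^2+a_{t^*}^2u_{t^*}^2 .$$
On $\mathcal E$, the total cost is therefore at most $C(x^*)^2\log T/(1-\alpha)+\sum_ta_t^2u_t^2$. Adding (2) and summing over coordinates completes the proof. ∎

## B Analysis of the Hard Function

### B.1 Preliminary

For $\delta>0$, let $\mathbb T_\delta=\{0\}\cup\{t\in\mathbb T:|t|\ge\delta\}$. Every threshold is within $\delta$ of $\mathbb T_\delta$.

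**Lemma B.1 (Counting thresholds).** *Let $0<\delta\le r$. An interval of radius $r$ contains at most $C2^b\log(2r/\delta)$ points of $\mathbb T_\delta$. Its points within distance $\delta$ of $\mathbb T$ have measure at most $C2^b\delta\log(2r/\delta)$.*

*Proof.* Each range $\pm[2^e,2^{e+1})$ contains $2^{b+1}$ thresholds. If the center of the interval exceeds $2r$ in absolute value, the interval meets at most three such ranges. Otherwise its part outside $(-\delta,\delta)$ meets $O(\log(2r/\delta))$ of them. The second claim follows by applying the first to the concentric interval of radius $3r$. ∎

**Parameters.** Let $\beta=2^{-C_0b}$, where $C_0$ is a sufficiently large absolute integer. Constants written $C$ in this section do not depend on $C_0$. Let $M=2^h\ge1/\beta$, and put
$$m=M^{14},\qquad n=Mm=M^{15},\qquad\nu=m^{-1/2}=M^{-7}.$$

**Windows.** A *window* of level $\ell\in\{0,\dots,h\}$ is a set $\{(i-1)2^\ell m+1,\dots,i2^\ell m\}\subseteq[n]$. List the $K=2M-1$ windows as $I_1,\dots,I_K$ by increasing right endpoint $e_k$, with shorter windows first in case of ties. Every window before $I_k$ is then inside $I_k$ or to its left. For a window $I$ of level $\ell$, define
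$$\sigma_I=\sigma_\ell=\nu\Big(\frac{1+\beta^2}2\Big)^{\ell/2},\qquad\epsilon_I=\epsilon_\ell=\tfrac12\,4^{\ell-h}.$$
Note that $1/\sqrt2\le\sigma_{\ell+1}/\sigma_\ell\le3/4$.

**Bits.** Give each index $j\in[n]$ its own $\beta^{-2}$ independent uniform signs, and let $\xi_j$ be $\beta$ times their sum. Give each window $I_k$ one further sign $s_k$. Order these bits as follows: for $j=1,\dots,n$, list the bits of $j$, followed by the $s_k$ with $e_k=j$ in increasing order of $k$.

Let $\Omega$ be the finite probability space of all bits, and let $\mathcal H=L^2(\Omega)$. Let $\mathcal G_t$ be generated by the bits of the indices $j\le t$ and the $s_k$ with $e_k\le t$. For a window $I$, write $\mathcal G_I^-=\mathcal G_{\min I-1}$.

**States.** A *state of stage $k$* is a pair $z=(p,r)$ with
$$p\in\mathbb R_{\ge0}^{e_k},\qquad\sum_jp_j\le1,\qquad r=\sum_{k'\le k}\gamma_{k'}s_{k'},$$
where $\gamma_{k'}$ is a function of the bits preceding $s_{k'}$. Each $\gamma_{k'}$ is a linear function of $r$. A state is *truncated* to an earlier stage by deleting the later $p_j$ and $\gamma_{k'}$. We write
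$$p(I)=\sum_{j\in I}p_j,\qquad v(p)=\sum_jp_j\xi_j,\qquad w(z)=v(p)+r .$$
The summands of $w(z)$ are orthogonal, so
$$\|w(z)-w(z')\|^2=\|p-p'\|^2+\|r-r'\|^2.\tag{3}$$

### B.2 The Set of Gradients

Fix $\tau_0\in(0,\beta\sigma_h\epsilon_0]$ and let $\rho(s)=(\operatorname{dist}(s,\mathbb T)-\tau_0)_+$. None of the bounds below depends on $\tau_0$.

We define compact convex sets $Z_k$ of states recursively. The set $Z_0$ contains only the empty state. Let $Y_k$ be the set of stage-$k$ states with $\gamma_k=0$ whose truncation lies in $Z_{k-1}$. For $z=(p,r)\in Y_k$, put
$$q_k(p)=\beta\sigma_{I_k}\big(p(I_k)-\epsilon_{I_k}\big)_+,\qquad\mu_k(p)=1-\sum_{j\le e_k}p_j,$$
$$\Gamma_k(z)=\min\big\{q_k(p),\ \rho(w(z))+4M^2\nu\,\mu_k(p)\big\},\tag{4}$$
where the minimum is taken pointwise on $\Omega$. Finally, let
$$T_kz=(p,\ r+\Gamma_k(z)s_k),\qquad Z_k=\operatorname{conv}T_k(Y_k).$$
When no mass remains after $I_k$, that is, when $\mu_k=0$, the increment $\Gamma_ks_k$ is too small to cross a threshold. The next lemma shows that this costs at most half of the increment on average.

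**Lemma B.2 (Size of the increments).** *For every state in $Z_k$ and every $k'\le k$, with $I=I_{k'}$,*
$$0\le\gamma_{k'}\le\beta\sigma_Ip(I),\qquad\mathbb E[\gamma_{k'}\mid\mathcal G_I^-]\ge\tfrac12\beta\sigma_I\big(p(I)-\epsilon_I\big).\tag{5}$$
*In particular, $|r|\le\beta\sum_\ell\sigma_\ell\le\nu$ pointwise.*

*Proof.* We use induction on $k$. The inequalities (5) are affine in the state, so it suffices to check them for $\gamma_k=\Gamma_k(z)$ with $z\in Y_k$. The first is immediate. For the second, let $I=I_k$ have level $\ell$, and assume $p(I)>\epsilon_I$, since otherwise the claim is trivial. It suffices to prove
$$\mathbb P\big(\rho(w(z))<\beta\sigma_Ip(I)\ \big|\ \mathcal G_I^-\big)\le\tfrac12.\tag{6}$$

Condition on $\mathcal G_I^-$ from now on. Then $w(z)=w_0+\sum_ig_i\varsigma_i$, where $w_0$ is fixed and $\varsigma_1,\varsigma_2,\dots$ are the bits of the indices in $I$ and of the windows $J\subsetneq I$, in order. Each $g_i$ depends only on earlier bits, and $0\le g_i\le\bar g_i$. For a bit of index $j$ we have $g_i=\bar g_i=\beta p_j$. For the bit of window $J$ we have $\bar g_i=\beta\sigma_Jp(J)$. Discard the bits with $\bar g_i=0$.

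**Step 1: variance bounds.** Let $V=V(I)=\sum_i\bar g_i^2$, and define $V(J)$ in the same way for $J\subseteq I$. We claim that
$$V(J)\ge\sigma_J^2\,p(J)^2.\tag{7}$$
At level zero this is the Cauchy–Schwarz inequality. If $J$ has halves $J'$ and $J''$, induction gives
$$V(J)\ge(1+\beta^2)\sigma_{J'}^2\big(p(J')^2+p(J'')^2\big)\ge\sigma_J^2\,p(J)^2.$$
We record three consequences.

(a) Every $\bar g_i^2$ is at most $\beta^2V$.

(b) The bits of any nested family of windows have $\sum\bar g_i^2\le16\beta^2V$. To see this, take $J_0\subset\dots\subset J_{\ell-1}$ with $J_l$ of level $l$. The windows $J'_0=J_0$ and $J'_l=J_l\setminus J_{l-1}$ are disjoint, and (7) gives
$$\sigma_l\,p(J_l)\le\sum_{l'\le l}(3/4)^{l-l'}\sqrt{V(J'_{l'})}.$$
Young's convolution inequality yields $\sum_l\sigma_l^2p(J_l)^2\le16V$.

(c) Call $J\subsetneq I$ *light* if $p(J)<2\epsilon_J$. The bits of light windows have
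$$\sum\bar g_i^2\le\sum_{l\ge1}2^l\cdot\beta^2\,2^l\sigma_\ell^2\cdot4\cdot16^{-l}\epsilon_\ell^2\le2\beta^2V .$$

**Step 2: the weighted quadratic variation is large.** Put
$$U_i=2\beta V+2\sum_{i'>i}\bar g_{i'}^2,\qquad\omega_i=\frac{\bar g_i^2}{U_i},\qquad\chi_i=\frac{g_i^2}{\bar g_i^2},\qquad W=\sum_i\omega_i,\qquad S=\sum_i\omega_i\chi_i .$$
By (a), $\omega_i\le1/2$. Since $U_{i-1}=(1+2\omega_i)U_i$, telescoping gives $W\ge\frac12\log(1/\beta)$.

For a bit of an index, $\chi_i=1$. For the bit of a window $J$, let $X_i=\chi_i-\mathbb E[\chi_i\mid\mathcal G_J^-]$. If $J$ is not light, the induction hypothesis and Jensen's inequality give $\mathbb E[\chi_i\mid\mathcal G_J^-]\ge1/16$. With (c), this shows
$$S\ge\frac{W-\beta}{16}+\sum\omega_iX_i .$$
We have $|X_i|\le1$, and the variables $X_i$ of disjoint windows are uncorrelated. By (b), the last sum has second moment at most $2W\cdot16\beta^2V/(2\beta V)=16\beta W$. Chebyshev's inequality gives
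$$\mathbb P(S<W/32)\le C\beta.\tag{8}$$

**Step 3: anti-concentration at one point.** For $x\in\mathbb R$, $0\le g\le\bar g_i$ and a uniform sign $\varsigma$,
$$\mathbb E\,e^{-(x+g\varsigma)^2/(2U_i)}=e^{-(x^2+g^2)/(2U_i)}\cosh\frac{xg}{U_i}\le e^{-g^2/(2U_i)}\,e^{-x^2/(2U_{i-1})}.$$
Here we used $\cosh y\le e^{y^2/2}$ and $(1-\omega_i)(1+2\omega_i)\ge1$. Iterating, for every $t\in\mathbb R$,
$$\mathbb E\exp\Big(\frac S2-\frac{(w(z)-t)^2}{4\beta V}\Big)\le1 .$$
Markov's inequality gives
$$\mathbb P\big(|w(z)-t|\le\sqrt{\beta V},\ S\ge W/32\big)\le e^{1/4-W/64}\le2\beta^{1/128}.\tag{9}$$

**Step 4: a union bound.** Let $\delta=\beta\sqrt V$. By (7), $\tau_0\le\beta\sigma_Ip(I)\le\delta$. On the event in (6), $w(z)$ is therefore within $3\delta\le\sqrt{\beta V}$ of $\mathbb T_\delta$. By Chebyshev's inequality, $|w(z)-w_0|\le4\sqrt V$ with probability at least $15/16$. Apply (9) to the points of $\mathbb T_\delta$ within $5\sqrt V$ of $w_0$. By Lemma B.1 and (8), the probability in (6) is at most
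$$\tfrac1{16}+C\beta+C2^b\beta^{1/128}\log(10/\beta).$$
This is at most $1/2$ for all $b\ge1$ when $C_0$ is large enough. ∎

### B.3 The Convex Potential

We now build a cost on $Z_K$ that forces $\gamma_k=\Gamma_k$ whenever the query is independent of $s_k$ and all later bits. Each map $T_k$ can expand distances by a constant factor, and there are $2M-1$ maps. The key observation is that, for any given $p$, only $O(\log M)$ of the increments depend on $r$.

Let $P$ be the vector of masses $p(J)$ of the level-zero windows. Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
$$\theta_k(p)=\psi(2M^2\mu_k)-\psi\big(2M^2(\mu_k+p(I_k))\big)\in[0,1].$$
These terms telescope within each level, so $\sum_k\theta_k\le h+1$. If $\theta_k(p)<1$, then either $\mu_k>1/(4M^2)$ or $p(I_k)<\epsilon_0$. Since $q_k\le\nu$, in both cases
$$\Gamma_k(p,r)=q_k(p)\quad\text{for all }r.\tag{10}$$

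For $0\le k\le K$, set
$$\Lambda_k(p)=220M^2\,(1+1/M)^{-2k}\,4^{-\sum_{k'\le k}\theta_{k'}(p)},\qquad H_k(p,r)=\Lambda_k(p)\|r\|^2 .$$
Then $1\le\Lambda_k\le\Lambda_0=220M^2$. Next, let
$$\pi(s)=\int_0^s\mathbf 1\{\operatorname{dist}(y,\mathbb T)\le3\nu\}\,dy,\qquad\Psi(s)=\int_0^s\pi(y)\,dy .$$
The function $\Psi$ is nonnegative, convex and 1-smooth, so $D_\Psi(s,s')\ge\frac12(\pi(s)-\pi(s'))^2$. For $p$ of stage $k\le K$, define
$$c_k(p)=\frac{\|P\|^2}{16M}+12\Lambda_0\,\mathbb E\,\Psi(v(p)),$$
and let $c_{K+1}(p)=\|P\|^2/(16M)$ at stage $K$. Functions of an earlier stage are applied to later states by truncation.

Since $|v(p)|\le1/\beta$ and $2^b\le1/\beta\le M$, Lemma B.1 gives $|\pi(v(p))|\le CM^{-6}\log M$. Each partial derivative of each $c_k$ is therefore at most $1/(4M)$ in absolute value. The total $\bar c=\sum_{k=1}^{K+1}c_k$ satisfies
$$|\partial\bar c/\partial p_j|\le\tfrac12,\qquad0\le\bar c\le\tfrac12.\tag{11}$$

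**Lemma B.3 (Comparison of divergences).** *For all $z,z'\in Y_k$,*
$$D_{H_k}(T_kz,T_kz')\le D_{H_{k-1}+c_k}(z,z').$$
*For all $z,z'\in Z_K$, we have $D_{H_K+c_{K+1}}(z,z')\ge\frac12\|r-r'\|^2$.*

*Proof.* Write $\Delta r=r-r'$ and $\Delta P=P-P'$. Direct expansion gives
$$D_{H_k}(z,z')=\Lambda_k(p)\|\Delta r\|^2+2\big(\Lambda_k(p)-\Lambda_k(p')\big)\langle r',\Delta r\rangle+D_{\Lambda_k}(p,p')\|r'\|^2 .$$
As a function of $P$, each $\theta_k$ has gradient norm at most $CM^{5/2}$ and Hessian norm at most $CM^5$. Hence $\Lambda_k$ has gradient norm at most $CM^{11/2}$ and Hessian norm at most $CM^9$. Since $\|r'\|\le\nu$, the last two terms are bounded in absolute value by $\|\Delta r\|^2/(2M)+CM^{12}\nu^2\|\Delta P\|^2$. Thus
$$\frac{\Lambda_k(p)}{1+1/M}\|\Delta r\|^2-\frac C{M^2}\|\Delta P\|^2\le D_{H_k}(z,z')\le\Big(1+\frac1M\Big)\Lambda_k(p)\|\Delta r\|^2+\frac C{M^2}\|\Delta P\|^2.\tag{12}$$
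The second claim follows, because $M\ge1/\beta$ is large.

For the first claim, let $\Delta\pi=\pi(v(p))-\pi(v(p'))$. As a pointwise function of $v$ alone, the right side of (4) is 1-Lipschitz. It equals $q_k$ whenever $\operatorname{dist}(v,\mathbb T)\ge3\nu$, since $|r|$, $\tau_0$ and $q_k$ are all at most $\nu$. Changing $v$ therefore changes it by at most $|\Delta\pi|$. Changing first $r$, then $v$, then $(q_k,\mu_k)$, and using (10), we obtain
$$\|\Gamma_k(z)-\Gamma_k(z')\|\le\mathbf 1\{\theta_k(p)=1\}\|\Delta r\|+\|\Delta\pi\|+4M^{5/2}\nu\|\Delta P\| .$$
By orthogonality, the squared distance between the $r$-components of $T_kz$ and $T_kz'$ is at most
$$4^{\theta_k(p)}\|\Delta r\|^2+3\|\Delta\pi\|^2+48M^5\nu^2\|\Delta P\|^2 .$$
Now $(1+1/M)4^{\theta_k}\Lambda_k=\Lambda_{k-1}/(1+1/M)$. Applying (12) at stages $k$ and $k-1$ gives
$$D_{H_k}(T_kz,T_kz')\le D_{H_{k-1}}(z,z')+6\Lambda_0\|\Delta\pi\|^2+\frac C{M^2}\|\Delta P\|^2 .$$
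The last two terms sum to at most $D_{c_k}(p,p')$. ∎

Define $\Phi_0=0$ and, for $\zeta\in Z_k$,
$$\Phi_k(\zeta)=H_k(\zeta)+\min\sum_i\lambda_i\big[(\Phi_{k-1}+c_k)(z_i)-H_k(T_kz_i)\big].$$
The minimum is over convex combinations $\zeta=\sum_i\lambda_iT_kz_i$ with $z_i\in Y_k$. By Carathéodory's theorem, compactness and induction, the minimum is attained, and $\Phi_k-H_k$ is convex and lower semicontinuous.

**Lemma B.4 (The cheapest increment).** *Let $\zeta=(p,r+\gamma s_k)\in Z_k$, where $z=(p,r)\in Y_k$. Then*
$$\Phi_k(\zeta)\ge\Phi_{k-1}(z)+c_k(p)+\|\gamma-\Gamma_k(z)\|^2,$$
*with equality when $\gamma=\Gamma_k(z)$.*

*Proof.* Take an optimal combination for $\zeta$, so that $z=\sum_i\lambda_iz_i$. Convexity of $\Phi_{k-1}-H_{k-1}$ gives
$$\sum_i\lambda_i(\Phi_{k-1}+c_k)(z_i)\ge(\Phi_{k-1}+c_k)(z)+\sum_i\lambda_iD_{H_{k-1}+c_k}(z_i,z).$$
The definition of the Bregman divergence gives
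$$\sum_i\lambda_iH_k(T_kz_i)-H_k(\zeta)=\sum_i\lambda_iD_{H_k}(T_kz_i,T_kz)-D_{H_k}(\zeta,T_kz).$$
Subtract the second relation from the first and apply Lemma B.3. Since $D_{H_k}(\zeta,T_kz)=\Lambda_k(p)\|\gamma-\Gamma_k(z)\|^2$, the inequality follows. When $\zeta=T_kz$, the trivial combination gives the reverse inequality. ∎

### B.4 Properties of the Hard Function

Let $Z=\{z\in Z_K:\sum_jp_j=1\}$. For $z\in Z$ and $y\in\mathcal H$, define
$$\Phi(z)=\Phi_K(z)+c_{K+1}(p)+\tfrac12\|p\|^2+3\sum_jjp_j,\qquad F(y)=\max_{z\in Z}\big\{\langle y,w(z)\rangle-\Phi(z)\big\}.$$

**Lemma B.5.** *The function $F$ has the following properties.*

1. *It is convex and 1-smooth, with $F(0)\le0$, $\|\nabla F\|\le2$, and $|\nabla F|\le1/\beta+1$ pointwise.*
2. *There is $y^*\in\mathcal H$ with $\mathbb Ey^*=0$, $F(y^*)\le-5n$, and $\|y^*\|^2=400n^3(1+\beta^2)^{-(h+1)}$.*
3. *Let $0\le t<n$ and let $y$ be $\mathcal G_t$-measurable. Then $F(y)\ge-3n-1$. For every $\tau\in(0,\tau_0)$ and $e\in\mathbb Z$, the function $\mathcal Q\big(2^e(\nabla F(y)+\tau)\big)$ is $\mathcal G_{t+1}$-measurable.*

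*Proof.* **Part 1.** The function $\Phi_K-H_K$ is convex. By Lemma B.3 and (3), $\Phi$ is 1-strongly convex as a function of $w(z)$. Hence $F$ is convex and 1-smooth, and $\nabla F(y)=w(z)$ at the unique maximizer $z$. Lemma B.4 gives $\Phi\ge0$, so $F(0)\le0$. The gradient bounds follow from $|r|\le\nu$.

**Part 2.** With $\ell(k)$ the level of $I_k$, let
$$\bar w=\frac1n\sum_j\xi_j+\sum_k\beta\sigma_{\ell(k)}2^{\ell(k)-h}s_k .$$
There are $2^{h-\ell}$ windows of level $\ell$, so
$$\|\bar w\|^2=\frac1n+\sum_{\ell=0}^h\beta^2\sigma_\ell^22^{\ell-h}=\frac{(1+\beta^2)^{h+1}}n .$$
For $z\in Z$, Lemma B.2 and $2^{h-\ell}\epsilon_\ell\le1/2$ give
$$\langle\bar w,w(z)\rangle\ge\frac1n+\frac12\sum_\ell\beta^2\sigma_\ell^22^{\ell-h}\big(1-2^{h-\ell}\epsilon_\ell\big)\ge\frac14\|\bar w\|^2 .$$
Since $\Phi\ge0$, the point $y^*=-20n\,\bar w/\|\bar w\|^2$ has the stated properties.

**Part 3.** Let $k$ be the number of windows with right endpoint at most $t$. The term $\langle y,w(z)\rangle$ depends only on $p_1,\dots,p_t$ and $\gamma_1,\dots,\gamma_k$.

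Take $p_n=1$ and generate every increment by (4). Then the linear term vanishes. By Lemma B.4 and (11), $\Phi=\bar c+\frac12+3n\le3n+1$. This proves the bound on $F(y)$.

Now consider the maximizer. Keep $p$ and $\gamma_1,\dots,\gamma_k$ fixed. By Lemma B.4, the unique cheapest choice of the later increments is $\gamma_{k'}=\Gamma_{k'}$ for all $k'>k$, and then $\Phi_K=\Phi_k+\sum_{k<k'\le K}c_{k'}$. With this choice, moving mass from an index $j>t+1$ to $t+1$ leaves the linear term and the stage-$k$ truncation unchanged. By (11), it changes $\Phi$ at rate at most $-3+1+1<0$. Hence the maximizer has $p_j=0$ for all $j>t+1$.

Let $w^\circ=\mathbb E[\nabla F(y)\mid\mathcal G_{t+1}]$. The gradient is obtained from $w^\circ$ by adding, in order, the increments $\Gamma_{k'}s_{k'}$ with $e_{k'}>t+1$. For these windows $\mu_{k'}=0$, so each increment is at most $\rho$ of the current partial sum in absolute value.

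At a point of $\Omega$ where $\operatorname{dist}(w^\circ,\mathbb T)\le\tau_0$, all these increments vanish. At any other point, the partial sums stay in the cell of $w^\circ$, at distance at least $\tau_0$ from its ends. So $\nabla F(y)+\tau$ and $w^\circ+\tau$ are equal or lie in the same cell. Multiplication by $2^e$ maps cells to cells, which completes the proof. ∎

## C Deferred Proofs

### C.1 Proof for Theorem 4.1

Assume $N\ge\beta^{-15}$, and let $M$ be the least power of two with $M^{15}>N$. Then $M\ge1/\beta$ and $N<n\le2^{15}N$. Let $B$ be large, and put $\tau_0=B^{-2}$ and $\eta=B^{-4}$. Then let $J$ be a large integer such that $d=J|\Omega|$ is a power of four. Both $B$ and $J$ will depend only on $b$ and $N$.

**Step 1: the random instance.** Draw the following independently:

- a labeling $\omega:[d]\to\Omega$, uniform among those that use each label $J$ times;
- a shift $\tau$, uniform on $(0,\tau_0)$;
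- an offset $\lambda$, uniform on $[B,2B]$.

Define the isometry $U:\mathcal H\to\mathbb R^d$ by $(Uy)_i=y(\omega(i))/\sqrt d$. Let $\phi(s)=\int_0^s\min\{y_+,1\}\,dy$, and set
$$F_1(x)=F(U^\top x)+\tau\langle1,U^\top x\rangle,\qquad f_0(x)=-\frac{9n}2+n\,\phi\Big(\frac{F_1(x)}n+5\Big),$$
$$G(x)=4\sqrt{1+\|x\|^2}-\lambda,\qquad f=f_0+\phi(G-f_0).$$
The outer function $G$ makes very distant queries uninformative.

The function $f_0$ is convex, 3-Lipschitz and 2-smooth. It equals $F_1$ where $F_1\ge-4n$, and it equals its minimum $-9n/2$ where $F_1\le-5n$. The map $(s,s')\mapsto s+\phi(s'-s)$ is convex and nondecreasing in each argument, so $f$ is convex. Since $G$ is 4-Lipschitz and 4-smooth, $f$ has smoothness at most $4+7^2=53$. Moreover, $f\ge f_0$ everywhere, $\nabla f=\nabla f_0$ where $G\le f_0$, and $\nabla f=\nabla G$ where $G\ge f_0+1$.

For large $B$ we have $G(Uy^*)\le-5n$. Thus $Uy^*$ minimizes $f$, and $f^*=-9n/2$. So $f\in\mathcal C_d(53,R_0)$ with $R_0=\|y^*\|$.

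**Step 2: an idealized run.** Fix the seed of the method and treat its output as query $N+1$. At the $t$-th query $x_t$, define
$$y_t=\mathbb E[U^\top x_t\mid\mathcal G_{t-1}],\qquad\Delta_t=G(x_t)-F(y_t),$$
where the conditional expectation is taken on $\Omega$. The *idealized run* answers $\mathcal Q(\nabla G(x_t))$ if $\Delta_t\ge0$, and $\mathcal Q(U(\nabla F(y_t)+\tau))$ otherwise.

Fix $\tau$ and $\lambda$. We claim that, in this run, $x_t$ depends on the labeling only through the $\mathcal G_{t-1}$-bits of the labels. On an atom of $\mathcal G_{t-1}$, the value of $y_t$ is $\sqrt d$ times the average of $x_{t,i}$ over the coordinates labeled in that atom. So if the claim holds for $x_t$, it also holds for $y_t$. By Lemma B.5, the $t$-th answer then depends only on the $\mathcal G_t$-bits of the labels. The claim follows by induction.

**Step 3: queries are almost independent of unrevealed bits.** Condition on $\tau$, $\lambda$ and the $\mathcal G_{t-1}$-bits of all labels. The coordinates with a given label form a uniformly random $J$-subset of the coordinates in its atom. The value of $U^\top x_t$ at that label is $\sqrt d$ times their average. The variance bound for sampling without replacement shows that $\|U^\top x_t-y_t\|^2$ has conditional mean at most $\|x_t\|^2/J$. For large $J$, with probability at least $0.95$, every $t\le N+1$ satisfies
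$$\|x_t\|>3B\qquad\text{or}\qquad\|U^\top x_t-y_t\|\le\eta/\sqrt{|\Omega|}.\tag{13}$$

**Step 4: no query is borderline.** Call query $t$ *clear* if $|\Delta_t|\ge3$ and every value of $\nabla F(y_t)+\tau$ is more than $\eta$ away from $\mathbb T$. Fix the labeling. In this step, $O(\cdot)$ hides dependence on $b$ and $N$.

The answer to a clear query is either $\mathcal Q(\nabla G(x_t))$ or is determined by the cells containing $|\Omega|$ numbers with absolute values in $[\eta,2/\beta]$. By Lemma B.1 there are $O(\log B)$ such cells. As $(\tau,\lambda)$ varies, at most $(\log B)^{O(1)}$ answer histories can therefore arise from clear queries.

Each history determines the next $x_t$ and $y_t$. By Lemma B.1, the set of $(\tau,\lambda)$ for which this query is not clear has probability at most
$$\frac6B+\frac{O(\eta\log B)}{\tau_0}=O(1/B).$$
For large $B$, a union bound shows that all $N+1$ queries are clear with probability at least $0.95$.

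**Step 5: the two runs coincide.** Assume the events of Steps 3 and 4, and consider a query $x_t$ of the idealized run.

If $\|x_t\|>3B$, then $f_0(x_t)$ and $F(y_t)$ are both at most $3\|x_t\|\le G(x_t)-1$. Both runs answer $\mathcal Q(\nabla G(x_t))$, and $f(x_t)\ge0$.

If $\|x_t\|\le3B$, then (13) gives $|F_1(x_t)-F(y_t)|\le2$. By Lemma B.5, $F_1(x_t)\ge-3n-3>-4n$, so $f_0=F_1$ near $x_t$. There are two cases.

- If $\Delta_t\ge3$, the true gradient is $\nabla G(x_t)$.
- If $\Delta_t\le-3$, the true gradient is $U(\nabla F(U^\top x_t)+\tau)$. By (13) and smoothness, $\nabla F(U^\top x_t)$ is within $\eta$ of $\nabla F(y_t)$ at every point of $\Omega$. Since the query is clear, the rounded answers agree.

Thus, with probability at least $0.9$, the real run equals the idealized run and $f(\hat x)\ge-4n$. Averaging over the seed, some fixed instance has $f(\hat x)-f^*\ge n/2$ with probability at least $0.9$.

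**Step 6: rescaling.** Replace $f$ by $2^e\varrho f(\cdot/\varrho)$, where $\varrho=R/R_0$ and $e\in\mathbb Z$ satisfies $53\cdot2^e/\varrho\in(L/2,L]$. The argument above still applies, because $s\mapsto2^{-e}\mathcal Q(2^es)$ is again a deterministic $b$-bit rounding. The error becomes at least
$$\frac{LR^2}{106R_0^2}\cdot\frac n2\ \ge\ c\,LR^2\,\frac{(1+\beta^2)^{h}}{n^2}\ \ge\ c\,LR^2\,N^{-2+\beta^2/15}.$$
The last step uses $1+\beta^2\ge2^{\beta^2}$, $2^h=n^{1/15}$ and $N<n\le2^{15}N$. The theorem follows with $C=15C_0$. ∎

### C.2 Proof for Theorem 4.2

Lemmas A.1 and A.3 give $A_T(\mathbb E[f(y_T)]-f^*)\lesssim R^2\log T/(1-\alpha)$. Since $A_T\ge(1-\alpha)T^2/(96L)$, the error bound follows.

An anchor $s$ used at step $t$ satisfies $s<t\le s+\mathrm{low}(s)$. Two anchors with the same value of $\mathrm{low}$ differ by at least twice that value. Hence at most $\log_2T+1$ anchors are used in any step. Each call of (1) makes $O(\log\Theta)$ queries, which gives the query bound. ∎

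### C.3 Proof for Corollary 4.1

The quadratic entry in the first row follows from Theorem 4.2 with $\alpha=1/2$ and $T=O(\sqrt{\mathsf K\log\mathsf K})$.

For the convex entry, apply Theorem 4.1 with $\max\{N,2^{Cb}\}$ queries. For large $\mathsf K$ it gives $N^{2-\delta_b}\ge c\,\mathsf K$, and $1/(2-\delta_b)\ge1/2+\delta_b/4$.

For stochastic rounding, use Lemma A.1 with $\alpha=1/2$ and $z_{t+1}=z_t-a_tg_t$. Then
$$\sum_ta_t\langle g_t,z_t-x^*\rangle\le\frac{R^2}2+2\sum_ta_t^2\|u_t\|^2 .$$
Since $g_t$ is conditionally unbiased, the expected error is at most $R^2/(2A_N)\le96LR^2/N^2$.

Finally, suppose the expected error under deterministic rounding is $O(LR^2/N^2)$. By Theorem 4.1, either $N<2^{Cb}$ or $2^{-Cb}\log N=O(1)$. In both cases $b=\Omega(\log\log N)$. ∎

### C.4 Proof for Corollary 4.2

Algorithm 1 does not use $R$, and by translation it can start from any point $x_0$. Strong convexity gives $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$. By Theorem 4.2, a run with $T=O(\sqrt{\kappa\log\kappa})$ steps halves the expected error and makes $O(\sqrt\kappa\log^{5/2}\kappa)$ queries. Performing $\lceil\log_2(1/\varepsilon)\rceil$ such runs in sequence completes the proof. ∎
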